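\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\epsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Worst-Case Order of the Jacobian SOS Relaxation]{The Exact Worst-Case Order of the Jacobian and Gradient Sum of Squares Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimization of a polynomial in $n$ variables subject to $k<n$ polynomial equations, all polynomials having the same even degree $d$, by the moment-SOS hierarchy strengthened with the Jacobian minors. If the minimum is attained and there is no critical point at infinity, the hierarchy is exact at order $\max(d/2,\,n(d-2)+kd)$. We prove that this order cannot be lowered, even for generic data: all earlier relaxations fail on a nonempty open set of problems. The only exceptions are Hilbert's cases for $k=0$ and the case $(k,d)=(1,2)$, where order $d/2$ suffices. In particular, the worst-case order is $2k$ for quadratic programs with $2\le k<n$ equality constraints, and the bound $n(d-2)$ of Hua and Qu for the gradient ideal is optimal outside Hilbert's cases.
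\end{abstract}
\maketitle

\section{Introduction}

Adding the first-order optimality conditions to a generic polynomial optimization problem makes its feasible set finite. Lasserre's hierarchy \cite{Las} then becomes exact at an order bounded in terms of the degrees alone. The added equations are built from the objective, so one may hope that the true order is well below the general bounds for finite varieties. We determine this order in the worst case.

\subsection{Background}
Let $d=2m\ge2$ and $0\le k<n$. For $f,g_1,\dots,g_k\in\R[x_1,\dots,x_n]$ of degree $d$, consider
\begin{equation}\label{eq:pop}
f_*:=\inf\{f(x):x\in\R^n,\ g_1(x)=\dots=g_k(x)=0\}.
\end{equation}
We call $(g;f)$ a \emph{system}. Let $J$ be the ideal generated by the $g_i$ and the maximal minors of $[\nabla f\ \nabla g_1\cdots\nabla g_k]$. Every minimizer is a zero of $J$. Let $J_{2r}$ be the span of the multiples of these generators that have degree at most $2r$, and let $\Sigma_{2r}$ be the cone of sums of squares (SOS) of degree at most $2r$. The \emph{Jacobian relaxations} of order $r\ge d/2$ are
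\begin{align*}
f_r^{sos}&:=\sup\{c: f-c\in J_{2r}+\Sigma_{2r}\},\\
f_r^{mom}&:=\inf\{\Lambda(f):\Lambda(1)=1,\ \Lambda\ge0\text{ on }J_{2r}+\Sigma_{2r}\},
\end{align*}
where $\Lambda$ is a linear functional on the polynomials of degree at most $2r$. If the minimum is attained, then $f_r^{sos}\le f_r^{mom}\le f_*$. For $k=0$, $J$ is the gradient ideal.

\subsection{Related work}
The case $k=0$ was introduced in \cite{NDS}, and constraints were treated in \cite{DNP,Nie}. Nie proved finite convergence under generic conditions and asked at which order it occurs \cite[Section 6]{Nie}. For generic forms on a sphere, the bound $d^{O(n^2)}$ is given in \cite{HNW}. For the hierarchy without added equations, the recent bounds of \cite{Hua} depend on the conditioning of the problem.

Hua and Qu \cite{HQ} bounded the order over a finite variety, when $n$ of the equations have no common zero at infinity, in terms of the sum $\mathfrak n$ of their degrees minus $n$. For $k=0$ they obtained $\max(d/2,n(d-2))$. They expected this to be suboptimal, since the proof ignores the relation between the objective and the equations. They left open both its improvement and its extension to constrained problems. Baldi, Krick and Mourrain \cite{BKM} replaced $\mathfrak n$ by the regularity of the quotient algebra. The regularity of Jacobian ideals was studied through the Eagon--Northcott complex in \cite{FSS,Spa}.

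On the hypercube, order $n$ can be necessary for an objective of degree $n$ \cite{KLM}, while about $n/2$ suffices for objectives of fixed degree \cite{FSP,STKI}. In those results the equations do not depend on the objective. We have not found a matching lower bound for the Jacobian relaxation in the literature.

\subsection{Contribution}
Write $h^\infty$ for the leading form of a polynomial $h$. The following generic condition excludes critical points at infinity. For $k=0$ it is the condition used in \cite{HQ}.

\begin{ass}\label{ass}
At every common zero $z\in\C^n\setminus\{0\}$ of $g_1^\infty,\dots,g_k^\infty$, the vectors $\nabla f^\infty(z),\nabla g_1^\infty(z),\dots,\nabla g_k^\infty(z)$ are linearly independent.
\end{ass}

Put
\[\fs:=n(d-2)+kd.\]
Call $(n,k,d)$ \emph{exceptional} if $(k,d)=(1,2)$, or if $k=0$ and one of $n=1$, $d=2$, $(n,d)=(2,4)$ holds.

\begin{theorem}\label{thm:main}
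Let $d\ge2$ be even and $0\le k<n$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass} holds and the minimum in \eqref{eq:pop} is attained, then $f_r^{sos}=f_r^{mom}=f_*$ for $r=\max(d/2,\fs)$.
\item[(ii)] If moreover $(n,k,d)$ is exceptional, the same holds for $r=d/2$.
\item[(iii)] If $(n,k,d)$ is not exceptional, there is a nonempty open set of systems that satisfy Assumption~\ref{ass}, attain their minimum, and have
\[f_r^{sos}\le f_r^{mom}<f_*\qquad\text{for all } d/2\le r<\fs.\]
\end{enumerate}
\end{theorem}

Part (iii) is the main result. Part (i) combines the ideas of \cite{HQ,BKM,Spa}, and part (ii) is classical. The proof of (iii) remains valid if the minors are replaced by any polynomials in $x$ that vanish at the critical points.

For $k=0$ and $k=n-1$ the ideal $J$ has $n$ generators, and $\fs$ equals the number $\mathfrak n$ of \cite{HQ}. Outside the exceptional cases, the relation between objective and equations therefore does not save a single order. For $d=2$ and $2\le k<n$, the worst-case order is $2k$, whatever the number of variables.

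The obstruction is an inequality of the kind that Blekherman \cite{Ble} derived from Cayley--Bacharach relations. The difficulty is to violate it with a system whose complex critical points are all real. Our local model is a cubic with a small oval, close to the curve behind Stengle's sextic \cite{Ste}. Deformations of singular real curves were used for other SOS lower bounds in \cite{BSV}. Placing critical points at widely separated scales is in the spirit of patchworking \cite{Shu}.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and states four elementary lemmas, which are proved in the appendix. Section~\ref{sec:upper} proves (i) and (ii). Section~\ref{sec:poly} reduces (iii) to the existence of extremal systems. Section~\ref{sec:lift} adds variables and constraints to such systems, and Section~\ref{sec:base} constructs the initial ones. Section~\ref{sec:con} concludes.

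\section{Notations and preliminaries}\label{sec:pre}

In this section degrees are arbitrary. We write $X(g)$ for the real zero set of $g=(g_1,\dots,g_k)$, and $X_j(g):=X(g_1,\dots,g_j)$, with $X_0(g)=\R^n$. The homogenization of $h\in\R[y]$ is $\bar h(y,t):=t^{\deg h}h(y/t)$. Limits of polynomials are taken coefficientwise, in bounded degree. A solution of a square system of equations is \emph{simple} if the Jacobian matrix is invertible there.

Let $L(x,\lambda):=f+\sum_i\lambda_ig_i$. A real point $v$ is a \emph{Morse point} of $f$ on $X(g)$ if $(v,\lambda)$ is a simple zero of $\nabla L$ for some $\lambda$. Equivalently, the $\nabla g_i(v)$ are independent and $v$ is a nondegenerate critical point of $f|_{X(g)}$. Put $H(v):=|\det\nabla^2L(v,\lambda)|$. If $(g,\xi)$ are local coordinates at $v$ with Jacobian determinant $\Delta$, then
\begin{equation}\label{eq:H}
H(v)=\Delta^2\,\bigl|\det\nabla^2_\xi (f|_{X(g)})(v)\bigr|.
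\end{equation}
In particular, replacing $f(x)$ and $g_i(x)$ by $af(x/R)$ and $bg_i(x/R)$ multiplies $H$ by
\begin{equation}\label{eq:scale}
|a|^{n-k}\,b^{2k}R^{-2n}.
\end{equation}
By the implicit function theorem, Morse points and simple real solutions \emph{persist} under small perturbations of the data, and $H$ varies continuously. We use this throughout.

For a nonempty finite set $V$ of Morse points of $f$, define
\[\ell(v):=\frac{\sqrt{f(v)-\min_Vf}}{H(v)},\qquad \ex(V):=2\max_{v\in V}\ell(v)-\sum_{v\in V}\ell(v).\]
Thus the \emph{excess} $\ex(V)$ is positive when one of the numbers $\ell(v)$ is larger than the sum of the others.

\begin{lemma}\label{l:pen}
Let $p:=n-k\ge2$. Let $U$ be a finite set of Morse points of $u$ on $X(g)$ at which $u\ne0$, and let $V\neq\emptyset$ be a finite set of Morse points of $f$ on $X(g,u)$. Put $f_\delta:=a_\delta u^2+\delta f$, where the polynomials $a_\delta$ tend to $1$ as $\delta\downarrow0$. For small $\delta$, $f_\delta$ has a set $V_\delta$ of $|U|+|V|$ Morse points on $X(g)$ converging to $U\cup V$. Moreover $\min_{V_\delta}f_\delta\to0$ and
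\[\ex(V_\delta)=\tfrac12\,\delta^{3/2-p}\bigl(\ex(V)+o(1)\bigr).\]
\end{lemma}

Let $k=n-1\ge1$. We say that $(g;f)$ has a \emph{cusp} at $P\in X(g)$ if $\nabla g_1,\dots,\nabla g_{k-1}$ are independent at $P$ and the surface $X_{k-1}(g)$ has analytic coordinates $(x,y)$ centered at $P$, with $x$ the restriction of an affine function, in which
\[g_k=y^2-x^3+O_7,\qquad f=f(P)+\alpha x+O_3,\qquad\alpha>0.\]
Here $O_j$ denotes terms of weight at least $j$, where $x$ has weight $2$ and $y$ has weight $3$.

\begin{lemma}\label{l:cusp}
Suppose that $(g;f)$ has a cusp at $P$. Let $V$ be a finite set of Morse points of $f$ on $X(g)$ at which $f>f(P)$. Replace $g_k$ by $g_k+\eps^4x$ with $\eps>0$ small. Then, near $P$, $g_k$ has two Morse points on $X_{k-1}(g)$ with nonzero values, and $f$ has three Morse points on $X(g)$. These three, together with the points persisting from $V$, have positive excess.
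\end{lemma}

\begin{lemma}\label{l:rho}
Let $k=n-1$, let $t$ be a coordinate function, and let $d$ be even. Suppose that $g=0$, $t=t_1$ has $D$ simple real solutions. Let $t_0<t_1$, and let $V$ be a finite set of Morse points of $t$ on $X(g)$ at which $0<|t-t_1|<t_1-t_0$. There is $\rho\in\R[t]$ of degree $d$, with $\rho'(t_0)>0$, such that:
\begin{enumerate}
\item[(a)] the points of $V$ and $(d-1)D$ other points are Morse points of $\rho(t)$ on $X(g)$, all with values greater than $\rho(t_0)$;
\item[(b)] $g=0$, $\rho(t)=0$ has $dD$ simple real solutions.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:sep}
Suppose that a real rational function on $\PP^1$ has $a\ge1$ distinct zeros and $b\ge1$ distinct poles, all real, and that two disjoint arcs of $\R\PP^1$ contain the zeros and the poles respectively. Then it has $a+b-2$ nondegenerate real critical points other than its zeros and poles.
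\end{lemma}

\section{Effective degree bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Homogenize with a variable $x_0$ and let $S=\R[x_0,\dots,x_n]$. Let $\mathfrak a$ be the ideal of maximal minors of the matrix of derivatives of $\bar f,\bar g_1,\dots,\bar g_k$ in $x_1,\dots,x_n$. Put $\bar J:=\mathfrak a+\langle\bar g_1,\dots,\bar g_k\rangle$. By Assumption~\ref{ass}, the origin is the only complex zero of $\bar J+\langle x_0\rangle$. Hence $\mathfrak a$ has the largest possible codimension $n-k$.

The Eagon--Northcott complex is then a free resolution of $S/\mathfrak a$ \cite[Theorem A2.10]{Eis}. It has length $n-k$, and for $i\ge1$ its $i$th module is generated in degree $(k+i)(d-1)$. So $S/\mathfrak a$ is Cohen--Macaulay, with Hilbert series $K(T)/(1-T)^{n+1}$ and $\deg K\le n(d-1)$. The system of parameters $\bar g_1,\dots,\bar g_k,x_0$ is therefore a regular sequence on it. This has two consequences.

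First, the Hilbert series of $S/(\bar J+\langle x_0\rangle)$ is $K(T)(1-T^d)^k/(1-T)^n$, a polynomial of degree at most $\fs$. By induction on the degree, every polynomial is congruent modulo $J$ to one of degree at most $\fs$. Second, $x_0$ is a nonzerodivisor modulo $\bar J$. Hence every element of $J$ of degree at most $2r$ lies in $J_{2r}$.

For $\eps>0$, the polynomial $f-f_*+\eps$ is positive at the real zeros of the zero-dimensional ideal $J$. It is thus congruent to some $q_1^2+q_2^2$ modulo $J$ \cite[Theorem 4]{HQ}. We may take $\deg q_i\le\fs$, and then $f-f_*+\eps\in J_{2r}+\Sigma_{2r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $k=0$, $f-f_*$ is SOS by Hilbert's theorem \cite{Hil}. Let $k=1$ and $d=2$. If $g_1$ takes both signs, the S-lemma with equality \cite{XWS} gives $\mu\in\R$ such that $f-f_*+\mu g_1\ge0$ on $\R^n$. Otherwise $g_1^\infty$, which is nondegenerate by Assumption~\ref{ass}, is definite and $X(g_1)$ is a point. Then for each $\eps>0$ some $f-f_*+\eps+\mu g_1$ is nonnegative. In both cases we conclude because nonnegative quadratic polynomials are SOS.
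\end{proof}

\section{A criterion for inexactness}\label{sec:poly}

Put $N(n,j):=\binom nj d^j(d-1)^{n-j}$ and $N(n,-1):=0$. Then
\begin{equation}\label{eq:pascal}
N(n+1,j)=(d-1)N(n,j)+d\,N(n,j-1).
\end{equation}
Call a system \emph{regular} if it satisfies Assumption~\ref{ass} and the $\nabla g_i$ are independent at every complex zero of $g$. The count in the next lemma is known \cite{NR}, and the identity is of Euler--Jacobi type.

\begin{lemma}\label{l:EJ}
Regular systems contain a dense open set of systems. For a regular system, $\nabla L$ has $N(n,k)$ complex zeros counted with multiplicity. If they are all simple, then
\begin{equation}\label{eq:EJ}
\sum_{\nabla L(v,\lambda)=0}\frac{q(v)}{\det\nabla^2L(v,\lambda)}=0\qquad\text{whenever }\deg q<\fs.
\end{equation}
\end{lemma}

\begin{proof}
If Assumption~\ref{ass} fails at $z$, Euler's identity shows that $z$ is a singular point of the complete intersection defined by $g^\infty$ or of the one defined by $(g^\infty,f^\infty)$. The first claim now follows from Bertini's theorem.

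The equations $g_i=0$ and $\partial L/\partial x_j=0$ define $k$ divisors of bidegree $(d,0)$ and $n$ divisors of bidegree $(d-1,1)$ in $\PP^n\times\PP^k$. For a regular system they have no common point on the two hyperplanes at infinity. Their intersection is therefore finite, and B\'ezout's theorem gives the count. The form
\[\frac{q(x)\,dx\wedge d\lambda}{g_1\cdots g_k\cdot\partial_{x_1}L\cdots\partial_{x_n}L}\]
has no poles beyond these divisors, because $kd+n(d-1)-(n+1)\ge\deg q$ and $n\ge k+1$. On a compact complex manifold the residues of such a form sum to zero \cite[Section 5.1]{GH}. This is \eqref{eq:EJ}.
\end{proof}

By persistence, no system has more than $N(n,k)$ Morse points.

\begin{definition}
Polynomials $g_1,\dots,g_l$ of degree $d$ in $n\ge l$ variables form a \emph{real flag} if $g_{j+1}$ has $N(n,j)$ Morse points on $X_j(g)$ for each $0\le j<l$. A system $(g;f)$ is \emph{extremal} if:
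\begin{enumerate}
\item[(E1)] $(g_1,\dots,g_k,f)$ is a real flag;
\item[(E2)] $f^\infty>0$ at every nonzero real common zero of the $g_i^\infty$;
\item[(E3)] the set of Morse points of $f$ on $X(g)$ has positive excess.
\end{enumerate}
When $k=n-1$, a \emph{real level} is a number $c_0$ such that $g=0$, $f=c_0$ has $d^n$ simple real solutions.
\end{definition}

All these conditions are open. So if one extremal system exists, there is a nonempty open set of regular extremal systems.

\begin{prop}\label{p:crit}
A regular extremal system attains its minimum at a Morse point, and $f_r^{mom}<f_*$ for $d/2\le r<\fs$.
\end{prop}

\begin{proof}
By (E2) the sublevel sets of $f$ on $X(g)$ are compact, so the minimum is attained. By Lemma~\ref{l:EJ} and (E1), the set $V$ of Morse points accounts for all complex zeros of $\nabla L$. Hence $f_*=\min_Vf$.

Put $w_v:=1/H(v)$. By (E3) there are $v_0\in V$ and $c<f_*$ such that the positive numbers $b_v:=\sqrt{f(v)-c}$ satisfy $w_{v_0}b_{v_0}>B:=\sum_{v\ne v_0}w_vb_v$. Define
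\[\Lambda(q):=B\sum_{v\ne v_0}\frac{w_v}{b_v}\,q(v)-w_{v_0}^2\,q(v_0).\]
This functional vanishes on $J$. If $\deg q<\fs$, then \eqref{eq:EJ} and the Cauchy--Schwarz inequality give
\[w_{v_0}^2q(v_0)^2\le\Bigl(\sum_{v\ne v_0}w_v|q(v)|\Bigr)^2\le B\sum_{v\ne v_0}\frac{w_v}{b_v}\,q(v)^2,\]
so $\Lambda(q^2)\ge0$. On the other hand $\Lambda(f-c)=B^2-w_{v_0}^2b_{v_0}^2<0$. Add a small positive multiple of the evaluation at $v_0$, so that $\Lambda(1)>0$, and normalize. The result is feasible for the moment relaxation and has value less than $c$.
\end{proof}

\section{Adding variables and constraints}\label{sec:lift}

We first describe Morse points on a cone. Let $g_1,\dots,g_j,G\in\R[y_1,\dots,y_n]$ have degree $d$, let $\psi\in\R[t]$, and put $h:=\bar G+\psi(t)$. In the coordinates $(z,t)$ with $z=y/t$, the part of $X(\bar g)$ where $t\neq0$ is $X(g)\times(\R\setminus\{0\})$, and $h=t^dG(z)+\psi(t)$. Let $v$ be a Morse point of $G$ on $X(g)$, and put $h_v(t):=G(v)t^d+\psi(t)$.
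\begin{enumerate}
\item[(C1)] Each simple root $\theta\ne0$ of $h_v'$ gives a Morse point $(\theta v,\theta)$ of $h$ on $X(\bar g)$. Indeed, the Hessian there is block diagonal in $(z,t)$.
\item[(C2)] Each simple root $\theta\ne0$ of $h_v$ gives a Morse point $(\theta v,\theta)$ of $t$ on $X(\bar g,h)$. Indeed, $t$ is locally a function of $G(z)$ with derivative $-\theta^d/h_v'(\theta)$.
\end{enumerate}
In (C2), passing from $g$ to $(\bar g,h)$ multiplies $|\Delta|$ in \eqref{eq:H} by $|\theta|^{jd-n}|h_v'(\theta)|$. So for $j=n-1$,
\begin{equation}\label{eq:Hcone}
H(\theta v,\theta)=|\theta|^{n(d-2)+jd}\,|h_v'(\theta)|\,H(v).
\end{equation}

The next lemma smooths the vertex of the cone. In it, $d\ge2$ may also be odd.

\begin{lemma}\label{l:flag}
Let $(g_1,\dots,g_k)$ be a real flag in $\R[y]$ such that each $g_{j+1}$ is nonzero at its Morse points on $X_j(g)$.
\begin{enumerate}
\item[(a)] There is a real flag $\tilde g$ in $\R[y,t]$ with $\tilde g_j^\infty=\bar g_j$ such that $t$ has $dN(n,k-1)$ Morse points on $X(\tilde g)$.
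\item[(b)] We can take $\tilde g$ arbitrarily close to $\bar g$, and these points arbitrarily close to the origin. Given $h=\bar G+\psi(t)$ with $\psi'(0)\ne0$, we can also require that $h$ has $dN(n,k-1)$ Morse points on $X(\tilde g)$ arbitrarily close to the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from (a) on replacing $\tilde g$ by $\sigma^d\tilde g(\cdot/\sigma)$ with $\sigma\downarrow0$. For the last claim, note that $\sigma^{-1}(h(\sigma y,\sigma t)-h(0))\to\psi'(0)t$.

We prove (a) by induction on $k$, the case $k=0$ being empty. Put $\psi:=M\prod_{i=1}^{d-1}(t-i)$ and $\tilde g_k:=\bar g_k+\psi(t)$. Let $c\ne0$ be the value of $g_k$ at one of its Morse points on $X_{k-1}(g)$. For large $M$, the polynomial $ct^d+\psi$ has simple real roots near $1,\dots,d-1$ and one more of large modulus. By Rolle's theorem its derivative has $d-1$ simple real roots, and they are nonzero since $\psi'(0)\ne0$.

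By (C1), $\tilde g_k$ has $(d-1)N(n,k-1)$ Morse points on $X_{k-1}(\bar g)$. By (C2), $t$ has $dN(n,k-1)$ Morse points on $X_{k-1}(\bar g)\cap X(\tilde g_k)$. Apply (b) to $(g_1,\dots,g_{k-1})$ with $h=\tilde g_k$. All these points persist, and $\tilde g_k$ gains $dN(n,k-2)$ Morse points near the origin. Now use \eqref{eq:pascal}.
\end{proof}

In the next two proofs we perturb the given extremal system so that it is regular and $g$ satisfies the hypothesis of Lemma~\ref{l:flag}. We also normalize $f_*=0$. By (E2),
\begin{equation}\label{eq:pos}
at^d+b\bar f>0\quad\text{on }X(\bar g)\setminus\{0\}\qquad\text{for all }a,b>0.
\end{equation}
Let $V$ be the set of Morse points of $f$, and $N:=|V|=N(n,k)$.

\begin{prop}\label{p:var}
Let $(n,k,d)$ be nonexceptional. If it admits an extremal system, so does $(n+1,k,d)$.
\end{prop}

\begin{proof}
Fix $\tilde g$ from Lemma~\ref{l:flag} so that the Morse points of $t$ satisfy $|t|<1/2$, and so that $f$ still has $N$ Morse points with positive excess on $X(\tilde g(\cdot,1))$.

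If $d=2$, put $\tilde f:=(t-1)^2+\delta\bar f$. Lemma~\ref{l:pen} with $u=t-1$ gives $N+2N(n,k-1)=N(n+1,k)$ Morse points with positive excess, and \eqref{eq:pos} gives (E2).

Let $d\ge4$. Put $\chi:=\prod_{i=1}^{m-1}(1-t/i)^2+\kappa t^2$ with $\kappa>0$ small. Then $\chi>0$, $\chi(0)=1$, and $t^2\chi$ has $d-2$ nonzero nondegenerate real critical points. Fix $\eta>0$ so small that, for each $v\in V$, they persist for $t^2\chi+\eta f(v)t^d$. For large $R$ define
\[\tilde f:=\chi(t/R)\,(t-1)^2+\delta\bar f,\qquad\delta:=\eta R^{2-d}.\]
Condition (E2) follows from \eqref{eq:pos}. By Lemma~\ref{l:pen}, $\tilde f$ has $N+dN(n,k-1)$ Morse points on $X(\tilde g)$ that stay bounded as $R\to\infty$. Their least value tends to $0$, and their excess is at least a positive constant times $R^{(d-2)(n-k-1/2)}$.

On the larger scale,
\[R^{-2}\tilde f(Ry,Rt)\to t^2\chi(t)+\eta\bar f,\qquad R^{-d}\tilde g(Ry,Rt)\to\bar g.\]
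By (C1) this gives $(d-2)N$ further Morse points, at distance of order $R$ and with positive values of order $R^2$. By \eqref{eq:scale}, $H$ is of order $R^{2k(d-1)}$ there. So these points have $\ell=O(R^{1-2k(d-1)})$. This is negligible compared with the excess above: that is clear for $k\ge1$, and for $k=0$ we have $n\ge2$ and $(d-2)(n-1/2)>1$. Thus (E3) holds for large $R$, and \eqref{eq:pascal} gives (E1).
\end{proof}

\begin{prop}\label{p:con}
Let $k=n-1\ge1$. If $(n,k,d)$ admits an extremal system with a real level, so does $(n+1,k+1,d)$.
\end{prop}

\begin{proof}
Let $c_0\notin f(V)$ be a real level. Put
\[\psi_\eps:=(t-\eps)\prod_{i=1}^{d-1}(t-i),\qquad h:=\eta\bar f+\psi_\eps(t).\]
Fix $\eta>0$ so small that, for each $c\in f(V)\cup\{c_0\}$, the polynomial $\eta ct^d+\psi_0$ has a simple root within $1/4$ of each of $1,\dots,d-1$. Its remaining root is $0$. Let $t_1$ be the largest root for $c=c_0$.

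First let $\eps=0$. By (C2), $t$ has $(d-1)N$ Morse points on $X(\bar g,h)$ with $0<|t-t_1|<t_1$. The fiber $t=t_1$ has $d^n$ simple real points. Lemma~\ref{l:rho} with $t_0=0$ gives an objective $\rho(t)$ with $\rho'(0)>0$, with real level $0$, and with $(d-1)(N+d^n)$ Morse points of value greater than $\rho(0)$. All of these persist for small $\eps>0$.

For such $\eps$ and $v\in V$, the polynomial $h_v=\eta f(v)t^d+\psi_\eps$ has a simple root
\[\theta_v=\eps+\frac{\eta f(v)}{(d-1)!}\,\eps^d\,(1+o(1)).\]
By (C2) we obtain $N$ more Morse points of $\rho(t)$, for a total of $dN+(d-1)d^n=N(n+1,n)$. The least value is $\rho(\eps)$. By \eqref{eq:Hcone}, the new points have
\[\ell(\theta_vv,\theta_v)=C\eps^{d/2-\fs}\bigl(\ell(v)+o(1)\bigr),\]
where $C>0$ is independent of $v$ and $\eps$. At the other points $\ell$ is bounded. Since $\fs>d/2$, the excess is positive for small $\eps$. Fix such an $\eps$.

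Each $h_v$ has $d$ simple positive roots. So $h$ has $(d-1)N$ Morse points on $X(\bar g)$ by (C1), and $\psi_\eps'(0)\neq0$. Replace $\bar g$ by $\tilde g$ from Lemma~\ref{l:flag}(b). All the points found so far persist, and $h$ gains $dN(n,k-1)$ Morse points. Thus $(\tilde g,h;\rho)$ satisfies (E1) and (E3) and has a real level. By \eqref{eq:pos}, its constraints have no real zero at infinity, so (E2) holds.
\end{proof}

\section{Extremal systems in small dimension}\label{sec:base}

\subsection{Two rational cuspidal curves}
Let $C_3\subset\R^2$ be defined by $g_1=y^2(1+x)-x^3$. Let $C_4\subset\R^3$ be defined by
\[g_1=h+\kappa g_2,\qquad g_2=y^2-xz,\qquad\text{where } h=z(1+5x-4z)-x^2\]
and $\kappa>0$ is small. They have the parametrizations
\begin{align*}
C_3:&\quad(x,y)=(\tau^2,\tau^3)/\pi,&&\pi=1-\tau^2,\\
C_4:&\quad(x,y,z)=(\tau^2,\tau^3,\tau^4)/\pi,&&\pi=(1-\tau^2)(1-4\tau^2),
\end{align*}
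with $\tau\in\R\PP^1$. The curve $C_\nu$ has $\nu$ poles, namely $\pm1,\infty$ for $\nu=3$ and $\pm1,\pm\frac12$ for $\nu=4$. Their asymptotic directions are exactly the common zero lines of the $g_i^\infty$. At the other parameters $\tau\ne0$ the gradients of the equations are independent, and $\tau=y/x$ (or $1/\tau=y/z$) is a local coordinate. At the origin, the last equation has the form $y^2-x^3+O_7$, since for $C_4$ we have $z=x^2+O_6$ on $X(g_1)$.

For $C_3$, the polynomial $g_1$ has the two Morse points $(-1,\pm\sqrt3)$, with value $1$.

For $C_4$, the function $h(x,z)$ has a nondegenerate critical point $(-5/9,-2/9)$ with value $-1/9$. So $g_1$ has one Morse point in $\R^3$, with nonzero value. Moreover $g_2$ has four Morse points on $X(g_1)$ with nonzero values, found as follows.
\begin{itemize}
\item Two have $(x,z)=(-5/9,-2/9)$ and $y^2=10/81+1/(9\kappa)$. There $(x,z)$ are coordinates on $X(g_1)$, and $g_2=-h/\kappa$.
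\item The hyperbola $h=0$ is parametrized by $(x,z)=(\sigma,\sigma^2)/(1-5\sigma+4\sigma^2)$. On it, $xz$ has nondegenerate critical points, with $xz\neq0$, at the two real roots of $3-5\sigma-4\sigma^2$. With $y=0$ they are Morse points of $g_2$ on the cylinder $X(h)$, and they persist for small $\kappa$.
\end{itemize}

\begin{lemma}\label{l:rat}
For $\nu\in\{3,4\}$ and even $d\ge2$ there is $f$ of degree $d$ such that $(g;f)$ satisfies (E2) and has a cusp at the origin with $f(0)=0$. Moreover $f$ has $\nu d+\nu-3$ Morse points on $C_\nu$ with positive values, and for some $c_0$ the equations $g=0$, $f=c_0$ have $\nu d$ simple real solutions.
\end{lemma}

\begin{proof}
Let $q$ have degree $\nu m-1$ and simple nonzero roots in $(-\frac12,\frac12)$. Put $\varphi:=\tau q(\tau)/\pi^m$. On $C_\nu$ the function $1/\pi$ is affine: it equals $1+x$ or $1+5x-4z$. Products of $d$ factors chosen from $1/\pi$ and the coordinates give all $\tau^j/\pi^d$ with $0\le j\le\nu d$ and $j\ne1$. Hence $\varphi^2$ is the restriction of a polynomial $f_0$ of degree at most $d$.

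The function $\varphi^2$ is nonnegative and has a pole of order $d$ at each of the $\nu$ poles. So $f_0$ has degree $d$ and satisfies (E2). Also $\varphi^2=q(0)^2\tau^2+O(\tau^3)$, which gives the cusp with $\alpha=q(0)^2$.

By Lemma~\ref{l:sep}, $\varphi^2$ has $\nu m+\nu-2$ nondegenerate critical points with positive values. It has $\nu m-1$ more at the roots of $q$. For small $c_0>0$, the equation $\varphi^2=c_0$ has $\nu d$ simple real solutions. Take $f:=f_0+\eta x^2$ with $\eta>0$ small. All these properties persist, and the critical value near a root $\tau_i$ of $q$ becomes $\eta x(\tau_i)^2+O(\eta^2)>0$.
\end{proof}

\begin{prop}\label{p:space}
There is an extremal system with a real level for $(n,k,d)=(3,2,2)$, and an extremal system for $(3,0,4)$.
\end{prop}

\begin{proof}
Apply Lemmas~\ref{l:rat} and~\ref{l:cusp} to $C_4$. Then $g_1$ has one Morse point and $g_2$ has six on $X(g_1)$, all with nonzero values. The objective $f$ has $4d+4$ Morse points on $X(g)$, with positive excess. For $d=2$, the numbers $1,6,12$ are $N(3,0),N(3,1),N(3,2)$, and $c_0$ is a real level.

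For $d=4$, apply Lemma~\ref{l:pen} twice. First, $f_1:=g_2^2+\delta_1f$ has $26$ Morse points on $X(g_1)$. Then $f_2:=g_1^2+\delta_2f_1$ has $27=N(3,0)$ Morse points in $\R^3$. Each step preserves positive excess, and also (E2) by compactness of the unit sphere.
\end{proof}

\subsection{One constraint in the plane}
\begin{prop}\label{p:plane1}
For even $d\ge4$ there is an extremal system with a real level for $(2,1,d)$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{l:flag}, in degree $m\geq2$, to a univariate polynomial $G$ with $m$ simple real roots. After rescaling and a small change of the constant term, we get $u\in\R[y,t]$ with $u^\infty=\bar G$ and the following properties. It has $(m-1)^2$ Morse points, with nonzero values. The function $t$ has $m(m-1)$ Morse points on $C:=X(u)$, all with $|t|<1$. For $|t|\ge1$ the polynomial $u(\cdot,t)$ has $m$ simple real roots, so $C$ has $m$ sheets there.

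Let $\omega(t):=\prod_{j=1}^{d-3}(t-b-j)$ with $b$ large. Then $(t+3)^3\omega$ is negative on $[-1,1]$, and its $d-3$ critical points other than $-3$ are nondegenerate and greater than $1$. Let $y_0$ be the least root of $u(\cdot,-3)$. For small $\mu>0$ put
\[\gamma(y,t):=\omega(t)\prod_{i=1}^3\bigl(t+3-i\mu(y-y_0)\bigr).\]
On the sheet through $(y_1,-3)$ with $y_1>y_0$, substitute $t=-3+\mu T$. Then $\mu^{-3}\gamma\to\omega(-3)\prod_i(T-i(y_1-y_0))$. This gives three simple zeros with $t>-3$ and two nondegenerate critical points. Hence, for small $\mu$, the function $\gamma$ has on $C$
\[3(m-1)+m(d-3)=md-3\]
simple zeros, all with $t>-3$ and $|t|>1$, and
\[2(m-1)+m(d-3)+m(m-1)\]
Morse points. Fix $\mu$, and put $g:=u^2+\delta\gamma$ with $\delta>0$ small. By Lemma~\ref{l:pen}, $g$ has $(d-1)^2-2$ Morse points. The form $g^\infty$ is positive definite, because $\gamma^\infty$ is close to $t^d$ and $t\neq0$ at the nonzero zeros of $\bar G$.

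We now find Morse points of $t$ on $X(g)$, that is, simple real solutions of $g=\partial_yg=0$. Near a simple zero of $\gamma|_C$, use the coordinates $(u,t)$ and substitute $u=\delta w$. The equations become
\[\delta w^2+\gamma=0,\qquad 2w\,\partial_yu+\partial_y\gamma=0,\]
and they have a simple solution at $\delta=0$. Near a Morse point of $t$ on $C$ we have $\gamma<0$. There $X(g)$ consists of the two curves $u=\pm\sqrt{-\delta\gamma}$, each carrying a Morse point. In all we get $md-3+2m(m-1)=d(d-1)-3$ points.

Put $t_1:=b+d-7/2$. These points satisfy $-3<t<t_1+1$ and $t\neq t_1$. Since $\gamma<0$ on $C\cap\{t=t_1\}$, the fiber $t=t_1$ of $X(g)$ has $d$ simple real points. Lemma~\ref{l:rho} with $t_0=-3$ gives $f=\rho(t)$ with real level $0$ and with $2d(d-1)-3=N(2,1)-3$ Morse points of value greater than $\rho(-3)$.

Finally, at $P=(y_0,-3)$ give $t+3$ weight $2$ and $u$ weight $3$. Then $g=u^2-c(t+3)^3+O_7$ with $c>0$, and $\rho'(-3)>0$. So $(g;f)$ has a cusp at $P$. Lemma~\ref{l:cusp} supplies the two missing Morse points of $g$, the three missing ones of $f$, and (E3).
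\end{proof}

\subsection{No constraint in the plane}
\begin{prop}\label{p:plane0}
For even $d\ge6$ there is an extremal system for $(2,0,d)$.
\end{prop}

\begin{proof}
We claim that for $3\le e\le m$ there are $g$ of degree $e$ and $f$ of degree $d$ such that:
\begin{enumerate}
\item[(a)] $(g;f)$ has a cusp at the origin in the coordinates $(x,y)$, and $f(0)=0$;
\item[(b)] $g^\infty$ has $e$ distinct zeros in $\R\PP^1$, and $f^\infty>0$ at them;
\item[(c)] $g$ has $(e-1)^2-2$ Morse points with nonzero values;
\item[(d)] $f$ has $e(d+e-2)-3$ Morse points on $X(g)$ with positive values.
\end{enumerate}
Given the claim for $e=m$, apply Lemma~\ref{l:cusp} and then Lemma~\ref{l:pen}. The resulting polynomial $g^2+\delta f$ has $(m-1)^2+m(3m-2)=(d-1)^2$ Morse points with positive excess. Its leading form is positive definite by (b), so it is extremal.

For $e=3$ the claim is given by $C_3$ and Lemma~\ref{l:rat}. Suppose that it holds for some $e<m$, and put $A:=g^\infty$. By interpolation, choose a form $Q_0$ of degree $m$ with $Q_0^2=f^\infty$ on the zero lines of $A$. Choose a form $E$ of degree $m-e$ such that $AE$ has $m$ distinct real zeros. For large $M$, the form $Q:=Q_0+MAE$ has $m$ distinct real zeros, none shared with $A$. Let $B$ be a form of degree $e+1$ with distinct real zeros, lying in a closed arc that contains no zero of $AQ$.

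On the line through $\xi$, with $A(\xi)B(\xi)\ne0$, the polynomial $A-B$ has one nonzero critical point. It is nondegenerate, and its value is a nonzero constant times $A(\xi)^{e+1}/B(\xi)^e$. By Lemma~\ref{l:sep} this function of $\xi\in\R\PP^1$ has $2e-1$ nondegenerate critical points where $AB\neq0$. Hence $A-B$ has $2e-1$ Morse points with nonzero values.

The curve $X(A-B)\setminus\{0\}$ is smooth and is parametrized by $\xi\mapsto(A(\xi)/B(\xi))\,\xi$. On it, $Q$ becomes $QA^m/B^m$. By Lemma~\ref{l:sep}, $Q^2$ has $m+2e-1$ Morse points on this curve where $Q\ne0$, and it has $m$ more where $Q=0$. For small $\eta>0$, these $d+2e-1$ points persist for the positive definite form
\[W:=Q^2+\eta A^2(x^2+y^2)^{m-e}.\]

Since $W-f^\infty$ vanishes on the zero lines of $A$, it equals $SA$ for some form $S$. For small $\sigma>0$ put
\[\hat f:=f+Sg,\qquad\hat g:=g-\sigma B.\]
Then $\hat f^\infty=W$, and (a) and (b) hold for $(\hat g;\hat f)$. The points in (c) and (d) persist, as $\hat f=f$ on $X(g)$. Moreover
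\[\sigma^e\hat g(\cdot/\sigma)\to A-B,\qquad\sigma^d\hat f(\cdot/\sigma)\to W.\]
So, at distance of order $1/\sigma$, we gain $2e-1$ points for (c) and $d+2e-1$ points for (d). These are exactly the increments needed for $e+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Propositions~\ref{p:space}, \ref{p:plane1} and~\ref{p:con} give extremal systems with $n=k+1$ for $d=2$, $k\ge2$ and for $d\ge4$, $k\ge1$. Propositions~\ref{p:space} and~\ref{p:plane0} give them for $(3,0,4)$ and for $(2,0,d)$ with $d\ge6$. By Proposition~\ref{p:var}, they exist for every nonexceptional triple. Proposition~\ref{p:crit} then applies on a nonempty open set of regular extremal systems.
\end{proof}

\section{Conclusion and perspectives}\label{sec:con}

For equality-constrained problems with data of equal even degree, under Assumption~\ref{ass} and with attained minimum, there are only two possibilities. Either the first Jacobian relaxation is always exact, or an open set of problems needs the full order $n(d-2)+kd$. In the second case, no genericity hypothesis can improve the bound.

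Our examples involve nested small parameters, so they give no estimate of the size of the gap or of the order needed for random data. We have not treated unequal degrees, inequality constraints, or the formulation of \cite{DNP} in which the multipliers are variables. It would be interesting to know the exact worst-case order in those settings.

\appendix
\section{Proofs of Lemmas \ref{l:pen}--\ref{l:sep}}

\begin{proof}[Proof of Lemma~\ref{l:pen}]
The points of $U$ are Morse points of $u^2=\lim f_\delta$. They persist, and both their values and $H$ have positive limits.

Near $v\in V$, take coordinates $(u,\xi)$ on $X(g)$ centered at $v$, and substitute $u=\delta w$. After division by $\delta$, the critical equations of $f_\delta$ converge to
\[2w+\partial_uf(0,\xi)=0,\qquad\nabla_\xi f(0,\xi)=0.\]
These have a simple solution with $\xi=0$. So $f_\delta$ has a critical point $v_\delta\to v$ with $u=O(\delta)$, and $f_\delta(v_\delta)=\delta(f(v)+o(1))$. The Hessian there has diagonal blocks $2+o(1)$ and $\delta(\nabla_\xi^2f(v)+o(1))$, and off-diagonal blocks $O(\delta)$. By \eqref{eq:H}, $H(v_\delta)=2\delta^{p-1}(H(v)+o(1))$.

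The least value is attained at one of the $v_\delta$. Hence $\ell(v_\delta)=\frac12\delta^{3/2-p}(\ell(v)+o(1))$, while $\ell$ stays bounded near $U$. Since $p\ge2$, the formula for the excess follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cusp}]
Substitute $x=\eps^2x'$ and $y=\eps^3y'$. Locally uniformly, with all derivatives,
\[\eps^{-6}(g_k+\eps^4x)\to y'^2-x'^3+x',\qquad\eps^{-2}(f-f(P))\to\alpha x'.\]
The first limit has the Morse points $(\pm1/\sqrt3,0)$, with nonzero values. On its zero set, $x'$ has the Morse points $(i,0)$ for $i=-1,0,1$. They give Morse points $v_i$ with $f(v_i)=f(P)+\alpha\eps^2(i+o(1))$.

Use \eqref{eq:H} with $\xi=y$. Then $\Delta$ is a fixed nonzero constant times $\eps^4(1-3i^2+o(1))$. The second derivative of $f$ along the curve is $\eps^{-4}(-2\alpha/(1-3i^2)+o(1))$. So $H(v_i)$ is a fixed positive constant times $\eps^4(|1-3i^2|+o(1))$.

The least value is $f(v_{-1})$. Therefore, for some $C>0$,
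\[\ell(v_{-1})=0,\qquad\ell(v_0)=C\eps^{-3}(1+o(1)),\qquad\ell(v_1)=C\eps^{-3}\bigl(1/\sqrt2+o(1)\bigr).\]
Since $\ell$ stays bounded near $V$, the excess is positive for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rho}]
Near $t=t_1$ the curve has $D$ sheets on which $t$ is a coordinate. Take $\rho:=-\prod_{i=1}^d(t-t_1-i\kappa)$ with $\kappa>0$ small. Each sheet contains $d$ simple zeros and $d-1$ nondegenerate critical points of $\rho(t)$. The remaining claims follow from $\rho\to-(t-t_1)^d$ as $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sep}]
The logarithmic differential of the function has $a+b$ simple poles on $\PP^1$. It therefore has $a+b-2$ zeros counted with multiplicity. Rolle's theorem gives $a-1$ real zeros in the first arc and $b-1$ in the second. So all the zeros are real and simple.
\end{proof}

\end{document}
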